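# When Pre-Conditioning Reveals the Data: A Sharp Precision Threshold for the Distributed Linear Least-Squares Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a server can reconstruct an agent's data while solving a distributed least-squares problem. Iterative pre-conditioning gives the server an approximation of each agent's Gram matrix $A^TA$. Real data are determined by this matrix only up to a rotation, but data recorded with finite precision behave differently.

Let an agent hold $n$ random data points in dimension $d$, with $b$-bit coordinates, and let the server know the Gram matrix to $p$ significant bits. Let $d,b\to\infty$ with $n/d\to\nu$ and $p/b\to\theta$. We prove that reconstruction with vanishing relative error has a sharp threshold in $\nu$. The threshold is $0$ for $\theta\le1$, $\,2-2/\theta$ for $1\le\theta\le2$, and $\theta/2$ for $\theta\ge2$. Below it, reconstruction succeeds even under adversarial noise. Above it, rounding the Gram matrix defeats every estimator.

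With exact arithmetic and $b=\Omega(\log d)$, the threshold is $d\,(1+\frac{\log_2d}{4b})$ data points. No protocol that converges to the solution can guarantee to protect an agent with fewer points.

## 1 Introduction

A server is connected to $m$ agents that cannot talk to one another. Agent $i$ owns a matrix $A^i$ with $d$ columns, whose rows are its data points, and a vector $B^i$ of observations. Together the agents want
$$x^*=\arg\min_{x\in\mathbb R^d}\sum_{i=1}^m\tfrac12\|A^ix-B^i\|^2,\tag{1}$$
and each wants to keep its data points from the server.

Chakrabarti, Gupta and Chopra [1] showed that (1) can be solved at a superlinear rate without transmitting any data point. We ask whether the data points can nevertheless be inferred from what is transmitted.

### 1.1 Background: Iterative Pre-Conditioning

Put $G^i=(A^i)^TA^i$ and $h^i=(A^i)^TB^i$. In the method of [1], the server broadcasts an estimate $x(t)$ and a pre-conditioner $K(t)$. Agent $i$ replies with
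$$G^ix(t)-h^i\qquad\text{and}\qquad\Big(G^i+\frac\beta mI\Big)K(t)-\frac1mI,\tag{2}$$
where $\beta$ is public.

These messages depend on the data only through $(G^i,h^i)$. Conversely, if $K(0)$ is a nonzero multiple of $I$, the server reads $G^i$ off the first reply, with the precision of that reply. Hence the privacy of the method depends on what an approximate Gram matrix reveals.

Since $A$ and $OA$ have the same Gram matrix for every orthogonal $O$, one may expect it to reveal little. However, recorded data lie on a grid, and most rotations move them off the grid. The question is whether any rotation keeps them close enough to it.

### 1.2 Related Work

Reconstruction from noisy aggregates goes back to Dinur and Nissim [2]. Kasiviswanathan et al. [3] recover one secret attribute from marginals when the other attributes are known, which is a linear problem. Here no attribute is known, and the problem is quadratic.

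Attacks on second-order statistics have been demonstrated for genomic data [4], and for Gram matrices in federated regression [5]. Zhou et al. [6] assess such releases by comparing the number of data sets with the number of possible outputs. Such a comparison does not prove that reconstruction is possible. Cairney-Leeming et al. [7] locate a reconstruction transition in the privacy parameter of differentially private mechanisms. Section 3 compares our results with those of Nguyen and Wood [8] and Barbier et al. [9].

Our proofs use the reverse Minkowski theory of Regev and Stephens-Davidowitz [10], the slicing theorem [11], and an inequality for Gaussians on lattices [12]. Appendix A.1 is a quantitative form of a classical calculation with heights of rational subspaces and Eisenstein series [13, 14], and it uses integrals of Hua's type [15]. Lemma 2 draws on the container method [16] and on anti-concentration of inner products [17]. The last step of the reconstruction uses the principle behind learning a linear image of a cube [18].

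### 1.3 Summary of Contributions

1. We find the reconstruction threshold for every ratio of message precision to data precision (Theorems 1 and 2). Reconstruction needs no assumption on the noise beyond its size.
2. We show that every protocol converging to $x^*$ can be forced to disclose the exact Gram matrix (Theorem 3). So the exact-arithmetic threshold is a limit of the server-agent problem itself, and iterative pre-conditioning attains it (Corollary 1).
3. To prove these results, we bound the number of pairs of integer matrices with nearly equal Gram matrices (Lemma 1). The two nonzero branches of the threshold come from a random symplectic lattice and a random orthogonal lattice.

### Paper Outline

Section 2 states the model and the main results, and Section 3 compares them with earlier work. Section 4 treats arbitrary protocols. Section 5 proves the main results from two lemmas, and Section 6 concludes. Appendix A contains the remaining proofs.

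## 2 Proposed Decoder

We fix one agent and drop its index. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry.

### 2.1 Data and Precision

Fix a random variable $\xi$ with an even, bounded density, whose support lies in $[-1,1]$ and contains $\pm1$. The uniform distribution is an example. Put $L=2^b$. The entries of $A\in\mathbb Z^{n\times d}$ are independent copies of $L\xi$, rounded to the nearest integer. The observations are integers in $[-L,L]$ and may depend on $A$ in any way.

When $n$ is proportional to $d$, the off-diagonal entries of $G=A^TA$ have order $L^2\sqrt d$. Knowing $G$ to $p$ significant bits therefore means knowing each entry to within
$$\sigma=L^2\sqrt d/P,\qquad P=2^p.\tag{3}$$
As $G$ is integral, we take $\sigma\ge1$. We work in the limit
$$d\to\infty,\quad b\to\infty,\quad b=O(d),\quad n/d\to\nu\in(0,\infty),\quad p/b\to\theta\in(0,\infty).$$
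The growth of $b$ may be arbitrarily slow.

The order and signs of the rows do not affect $G$. So we measure the error of an estimate by
$$\operatorname{err}(\hat A,A)=\min_\Pi\frac{\|\hat A-\Pi A\|_F}{L\sqrt{nd}},$$
where $\Pi$ ranges over the signed permutation matrices.

### 2.2 Steps of the Decoder

Let $\mathcal G_d$ be the set of integer $n\times d$ matrices with $\|A\|_\infty\le L$ and $\|A\|\le C_0L\sqrt d$. If $\nu<1$, we also require the $n$-th singular value to be at least $c_0L\sqrt d$. For suitable constants, $\Pr(A\in\mathcal G_d)\to1$ by [19].

Put
$$\ell=\min\{\log L,\log d\}^{1/10},\qquad d_1=d-\lceil d/\ell\rceil .$$
A subscript $1$ on a data matrix denotes its first $d_1$ columns. Given an approximation $\hat G$ of $G$, the decoder acts as follows.

- *Step 1:* List the integer matrices $A'$ with $\|A'\|_\infty\le L$ and $A_1'\in\mathcal G_{d_1}$.
- *Step 2:* Output any of them with $\|A'^TA'-\hat G\|_\infty\le\sigma$.

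This search takes exponential time. Our results concern the information available to the server.

### 2.3 Reconstruction Guarantees

Define
$$\nu^*(\theta)=\begin{cases}0,&\theta\le1,\\ 2-2/\theta,&1\le\theta\le2,\\ \theta/2,&\theta\ge2.\end{cases}$$

**Theorem 1.** *Suppose that $\nu<\nu^*(\theta)$. There is a sequence $\epsilon_d\to0$ such that, with probability tending to one, the following holds. For every $\hat G$ with $\|\hat G-G\|_\infty\le\sigma$, the decoder outputs a matrix $\hat A$ with $\operatorname{err}(\hat A,A)\le\epsilon_d$.*

For the converse, fix any symmetric offset $G_0$, and define the *rounded Gram matrix* $[G]=\lfloor(G+G_0)/\sigma\rfloor$ entrywise. It determines $G$ to within $\sigma$.

**Theorem 2.** *Suppose that $\nu>\nu^*(\theta)$. There is $\epsilon_0>0$ such that every estimator $\hat A$ computed from $[G]$, $h=A^TB$ and independent randomness satisfies $\Pr(\operatorname{err}(\hat A,A)\le\epsilon_0)\to0$.*

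Both theorems are proved in Section 5.

To interpret the threshold, put
$$D=nd-n^2/2\quad(n\le d),\qquad D=d^2/2\quad(n\ge d).$$
Up to lower-order terms, $D$ is the dimension of the set of Gram matrices. The threshold is the point where the $ndb$ bits of data equal the $Dp$ bits released. Thus the Gram map wastes asymptotically none of its precision.

Suppose that an agent rounds its Gram matrix once and uses the rounded matrix in (2). It is protected in the sense of Theorem 2 if $\theta<2/(2-\nu)$ when $\nu\le1$, and if $\theta<2\nu$ when $\nu\ge1$. Any larger ratio than these exposes its data.

## 3 Comparisons with the Existing Results

### 3.1 Surjectivity of Random Integer Matrices

If $\nu<1$ and $b=O(\log d)$, the columns of $A$ generate $\mathbb Z^n$ with probability tending to one [8, Theorem 1.4]. An orthogonal $O$ with $OA$ integral is then a signed permutation, so the exact Gram matrix determines the data exactly.

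In that case the conclusion is stronger than Theorem 1. However, the argument needs both $n\le d$ and exact integrality. Theorem 1 needs neither, and it allows errors $\sigma$ far larger than $\sqrt d$.

### 3.2 Matrix Factorization of Extensive Rank

Barbier et al. [9] study Gram matrices with discrete factors and Gaussian noise, with $n$ proportional to $d$. From simulations and mean-field arguments, they predict a transition to a phase where the factor can be recovered. Theorems 1 and 2 prove and locate such a transition for bounded noise, in the limit of a large alphabet.

## 4 Extension to Arbitrary Protocols

Consider any server-agent protocol. Each message may depend on the sender's data and private coins, on public coins, and on the messages the sender has seen. The server sees all messages and has unlimited computing power. Call the protocol *convergent* if the server's estimates converge almost surely to $x^*$ whenever $x^*$ is unique.

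**Theorem 3.** *For all $d,n,L$ and $\delta>0$, there is a random data set for agent 2, with entries in $\{0,1\}$ and $\operatorname{poly}(d,n,L,1/\delta)$ rows, that has the following property. Let agent 1 independently hold $n$ data points and observations with integer entries in $[-L,L]$, drawn from any known distribution. Then, in every convergent two-agent protocol, the server can output $G^1$ with probability at least $1-\delta$.*

The proof is in Appendix A.4. It uses the limit of the estimates, so it does not apply to protocols that stop at low accuracy.

**Corollary 1.** *Let agent 1 hold data as in Section 2.1, and suppose that $(\log_2d)/b\to\lambda\in[0,\infty)$.*

1. *If $\nu<1+\lambda/4$, there is a random data set for agent 2 with which every convergent protocol lets the server reconstruct $A^1$ with error tending to zero in probability.*
2. *If $\nu>1+\lambda/4$, the method of [1] in exact arithmetic does not allow this, whatever independent data the other agents hold.*

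*Proof.* Take $\sigma=1$ and $G_0=0$. Then $[G]=G$, $\theta=2+\lambda/2$ and $\nu^*(\theta)=1+\lambda/4$. Part 1 follows from Theorem 3, with $\delta=1/d$, and Theorem 1. Part 2 follows from (2) and Theorem 2. ∎

## 5 Proofs of Theorems 1 and 2

Positive constants $c,C$ may change from line to line. They do not depend on $d$, or on the parameter $\epsilon$ below. Each entry of $A$ takes any given value with probability at most $C/L$.

### 5.1 Preliminaries

Write $\rho_s(x)=e^{-\pi\|x\|^2/s^2}$, with the Frobenius norm for matrices, and let $\rho_s$ of a set be the sum over that set. A sublattice is *primitive* if it contains all lattice points of its span. We set $\det\{0\}=1$, and write $\operatorname{pr}_W$ for the orthogonal projection onto the span of $W$.

**Fact 1** (standard). Let $\Lambda$ be a lattice of rank $r$, with dual $\Lambda^*$.

- $\rho_s(\Lambda)=s^r\rho_{1/s}(\Lambda^*)/\det\Lambda\ge s^r/\det\Lambda$, and $\rho_s(\Lambda+x)\le\rho_s(\Lambda)$.
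- Sublattices satisfy $\det(W\cap W')\det(W+W')\le\det W\det W'$.
- If $\det\Lambda=1$ and $W$ is primitive, then $\det(\Lambda^*\cap W^\perp)=\det W$.
- Sublattices of $\mathbb Z^N$ have determinant at least $1$, and $\rho_s(\mathbb Z)\le2s$ for $s\ge1$.

**Fact 2** (reverse Minkowski). For a lattice of rank $r$,
$$\rho_s(\Lambda)\le C^r\max_{W\subseteq\Lambda}\frac{s^{\operatorname{rk}W}}{\det W}.$$

We recall how this follows from [10, 11]. A lattice is *stable* if it has determinant $1$ and no sublattice has smaller determinant. By [10, Section 6], a stable lattice of rank $r$ has covering radius $O(\sqrt r)$ times the slicing constant, which is bounded by [11]. Integrating $\rho_{\sqrt2s}$ over Voronoi cells then bounds its mass by $(Cs)^r$ for $s\ge1$, and hence by $C^r$ for $s\le1$.

Every lattice has a canonical filtration whose successive quotients are stable lattices scaled by increasing factors [10]. By Fact 1, its mass is at most the product of their masses. This proves Fact 2, with $W$ the last member of the filtration whose factor is at most $s$.

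**Fact 3** [12]. The function $f(x)=\rho_s(\Lambda+x)/\rho_s(\Lambda)$ satisfies $f(x+y)f(x-y)\ge f(x)^2f(y)^2$.

**Fact 4** (Kesten [20]). Suppose that each of $k$ independent real variables lies in any interval of length $u$ with probability at most $q\le1/2$. Then their sum lies in any such interval with probability at most $Cq/\sqrt k$.

**Fact 5** (Talagrand [21]). Let $F\ge0$ be a convex, $O(1)$-Lipschitz function of independent variables in $[-1,1]$. For $k\in\{2,4\}$,
$$\Pr\big(|F-(\mathbb EF^k)^{1/k}|>u\big)\le Ce^{-cu^2}.$$

### 5.2 Two Lemmas

By a volume argument, $\mathcal G_d$ can be split into at most $C^{d^2}$ cells of operator-norm diameter at most $c_0L\sqrt d$. A *class* consists of the matrices in one cell that have a given value of $[G]$. For $0<\epsilon\le1$, let $\mathcal N(\epsilon)$ count the ordered pairs $A,A'$ in a common class with $\|A-A'\|_F\le2\epsilon L\sqrt{nd}$. For $\epsilon=1$ the last condition always holds.

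**Lemma 1.**

1. *If $\nu<\nu^*(\theta)$, and either $\nu\ge1$ or $\theta<2$, then $\mathcal N(1)\le C^{d^2}L^{nd}$.*
2. *If $\nu>\nu^*(\theta)$, and either $\nu<1$ or $P\ge L^2$, then for each fixed $\epsilon$ and all large $d$,*
$$\mathcal N(\epsilon)\le C^{d^2}\epsilon^{cd^2}L^{2nd}P^{-D}.$$

The next lemma says that, up to changes of low rank, there are very few rational subspaces of small height.

**Lemma 2.** *There is a family $\mathcal F_N$ of orthogonal projections of $\mathbb R^N$, with $\log|\mathcal F_N|=O(N^2/(\log N)^{1/3})$, that has the following property. For every primitive $E\subseteq\mathbb Z^N$ with $\log\det E\le N(\log N)^{1/4}$, some $Q\in\mathcal F_N$ satisfies $\operatorname{rank}(\operatorname{pr}_E-Q)=o(N)$, uniformly in $E$.*

The proofs are in Appendices A.2 and A.3.

### 5.3 Proof of Theorem 1

Call $A'$ a *rival* if it is listed by the decoder and $\|A'^TA'-G\|_\infty\le2\sigma$. With probability tending to one, $A$ itself is listed. The decoder then has an output, and every possible output is a rival. So it suffices to show that all rivals have error $o(1)$. All $o(\cdot)$ terms below are uniform over rivals.

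Increasing $\sigma$ only adds rivals. Thus, if $\nu<1$, we may assume that $\theta<2$. Note that $\theta>1$ and $\nu<\theta/2$.

**Step I:** We show that every rival has many approximate integer relations with $A$.

Call $A_1'\in\mathcal G_{d_1}$ a *candidate* if its Gram matrix is entrywise within $2\sigma$ of that of $A_1$. For a given class of $A_1$, the candidates lie in at most $C^{d^2}$ classes. By $2xy\le x^2+y^2$ and Lemma 1, applied with $d_1$ columns, there are at most $C^{d^2}L^{nd_1}$ such pairs in $\mathcal G_{d_1}$. Hence the expected number of candidates, on the event $A_1\in\mathcal G_{d_1}$, is at most $C^{d^2}$.

For a candidate, put
$$M=\begin{pmatrix}A_1\\-A_1'\end{pmatrix},\qquad\Lambda=\Big\{\big(z,\tfrac L\sigma M^Tz\big):z\in\mathbb Z^{2n}\Big\}.$$
Suppose that the candidate extends to a rival. For each later column $a$ of $A$, with corresponding column $a'$ of $A'$, the vector $z=(a,a')$ gives a point of $\Lambda$ of norm at most $CL\sqrt n$. There are at most $C^n\rho_L(\Lambda)$ such points.

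The later columns are independent of $A_1$. So, given $A_1$, the candidate extends with probability at most $(C^nL^{-n}\rho_L(\Lambda))^{d-d_1}$. By a union bound, with probability tending to one, every rival satisfies
$$\rho_L(\Lambda)\ge L^ne^{-n\ell^2}.\tag{4}$$

**Step II:** We extract from (4) a subspace of small height.

Choose $\tau>0$ with $1+\tau<\theta$ and $(1+\tau)\nu<\theta/2$. Put $S=L^{1+\tau}$ and $\Lambda_0=\{(z,\frac L\sigma A_1^Tz):z\in\mathbb Z^n\}$. With $a$ a column of $A$,
$$\mathbb E\rho_S(\Lambda_0)=\sum_{z\in\mathbb Z^n}\rho_S(z)\big(\mathbb E\rho_{\sigma S/L}(z\cdot a)\big)^{d_1}.$$

Let $k=\lceil n/\log L\rceil$, and group the vectors $z$ by their $k$-th largest absolute coordinate. Those for which it is zero contribute at most $2^n(2S)^k\le C^n$.

For each power of two $R\le S$, take the group for which that coordinate lies in $[R,2R)$, with no upper limit for the largest $R$. This group has $\rho_S$-mass at most $(CR)^n$. Apply Fact 4 to the $k$ largest coordinates, with intervals of length $R/2$. Using (3) and $P\le L^2d$, we get
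$$\mathbb E\rho_{\sigma S/L}(z\cdot a)\le\frac{C}{L\sqrt k}\Big(1+\frac{\sigma S}{LR}\Big)\le C\sqrt{\log L}\,\Big(P^{-1/2}+\frac S{PR}\Big).$$
The resulting bound on the group's contribution is log-convex in $\log R$. By the choice of $\tau$, it is at most $L^{-cd}$ at both $R=1$ and $R=S$. There are $O(\log L)$ groups, so $\mathbb E\rho_S(\Lambda_0)\le C^n$.

Now apply Markov's inequality, and the coset bound of Fact 1 for each value of the last $n$ coordinates of $z\in\mathbb Z^{2n}$. With probability tending to one, all candidates satisfy
$$\rho_S(\Lambda)\le(2S)^n\rho_S(\Lambda_0)\le(CS)^n.\tag{5}$$

By Fact 2 and (4), there is a primitive $E\subseteq\mathbb Z^{2n}$, of some rank $r$, whose image in $\Lambda$ has determinant $\delta_E\le L^{r-n}e^{2n\ell^2}$. By Fact 1 and (5), $\delta_E\ge C^{-n}S^{r-n}$. Moreover,
$$\delta_E=\det E\cdot\prod_i\big(1+(L\mu_i/\sigma)^2\big)^{1/2}\ge1,$$
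where the $\mu_i$ are the singular values of $\operatorname{pr}_EM$. These three bounds give
$$|r-n|\le Cn\ell^2/\log L=o(n),\qquad\log\delta_E\le Cn\ell^2.$$

Each $\mu_i\ge L\sqrt{d/P}$ contributes a factor of at least $\sqrt P$ to $\delta_E$, so there are $o(n)$ of them. Every $\mu_i$ is at most $CL\sqrt d$. Thus $\|\operatorname{pr}_EM\|_F=o(Ld)$. Lemma 2 applies to $E$, and gives $Q\in\mathcal F_{2n}$ with
$$\operatorname{rank}Q\ge n-o(n),\qquad\|QM\|_F=o(Ld).\tag{6}$$

**Step III:** We show that the rival is close to a linear image of the data.

Put $X=A_1/L$ and $X'=A_1'/L$. Let $s^2$ be the variance of an entry of $X$, which tends to $\operatorname{Var}\xi>0$. Write an orthonormal basis of the range of $Q$ as the rows of $[Q_1\ Q_2]$, each block having $n$ columns. Then $Q_1Q_1^T+Q_2Q_2^T=I$, and (6) reads
$$\|Q_1X-Q_2X'\|_F=o(d).$$

Fix a small constant $\eta>0$. Let $Y$ project onto the eigenvectors of $Q_2Q_2^T$ with eigenvalue below $\eta^2$. Let $Q_2^+$ be the truncated pseudo-inverse that inverts only the singular values at least $\eta$. Put $T=Q_2^+Q_1$, so that $\|T\|\le1/\eta$.

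Consider the three convex functions
$$\|YQ_1X\|_F,\qquad\|TX\|_F,\qquad\operatorname{dist}_F\big(TX,[-1,1]^{n\times d_1}\big).\tag{7}$$
Apply Fact 5 with $u=d/(\log d)^{1/10}$, and take a union bound over $\mathcal F_{2n}$. With probability tending to one, for every $Q$ in the family, each function is within $o(d)$ of its root mean square.

For the first function, with $j=\operatorname{rank}Y$, this gives
$$s\sqrt{(1-\eta^2)jd_1}-o(d)\le\|YQ_1X\|_F\le\eta C_0\sqrt{jd}+o(d).$$
For small $\eta$, it follows that $j=o(n)$. So the projection $I-Q_2^+Q_2$ has rank $o(n)$. Since
$$X'-TX=(I-Q_2^+Q_2)X'-Q_2^+(Q_1X-Q_2X'),$$
we obtain
$$\|X'-TX\|_F=o(d).\tag{8}$$

**Step IV:** We show that $T$ is close to a signed permutation.

The entries of $X'$ lie in $[-1,1]$. The closeness of the Gram matrices gives $\|X'\|_F=\|X\|_F+o(d)$, and $\|X\|_F=s\sqrt{nd_1}+o(d)$ with probability tending to one. Let $v_1,\dots,v_n$ be the rows of $T$, and let $a$ be an independent copy of a column of $X$. By (8) and the last two functions in (7),
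$$\sum_l\|v_l\|^2=n+o(n),\qquad\sum_l\mathbb E_a\operatorname{dist}(v_l\cdot a,[-1,1])^2=o(n).\tag{9}$$

We claim that a bounded sequence of vectors $v$ with $\mathbb E\operatorname{dist}(v\cdot a,[-1,1])^2\to0$ satisfies
$$\|v\|^2\le\|v\|_\infty+o(1).\tag{10}$$
To see this, order the absolute coordinates decreasingly. Pass to a subsequence along which they converge to $w_1,w_2,\dots$ and $\|v\|$ converges. By Lindeberg's theorem, $v\cdot a$ converges in law to $\sum_iw_i\xi_i$ plus an independent Gaussian of variance $(\lim\|v\|^2-\|w\|^2)\operatorname{Var}\xi$.

The limit is supported in $[-1,1]$, so the Gaussian vanishes. As $\xi$ is symmetric and has $1$ in its support, $\sum_iw_i\le1$. Hence $\lim\|v\|^2=\|w\|^2\le w_1$, which proves (10).

By (9), all but $o(n)$ rows satisfy (10), and so have norm at most $1+o(1)$. By (9) again, all but $o(n)$ rows have both $\|v_l\|$ and $\|v_l\|_\infty$ equal to $1+o(1)$. Each such row is within $o(1)$ of a signed coordinate vector.

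Let $\Pi_0$ have those signed coordinate vectors as rows, with zero in the exceptional rows. Then $\|T-\Pi_0\|_F=o(\sqrt n)$, so
$$\|X'-\Pi_0X\|_F=o(d).\tag{11}$$

It remains to exclude repeated rows. Let $m_i$ count the rows of $\Pi_0$ equal to $\pm e_i$. Then $m_i\le4/\eta^2$ and $\sum_im_i=n-o(n)$.

The Schatten norm $\|Z\|_4=\|Z^TZ\|_F^{1/2}$ satisfies $\|Z\|_4^2\le\|Z\|\|Z\|_F$. Also $\|X'^TX'-X^TX\|_F\le2d^{3/2}/P$. With (11), these facts give
$$\|\Pi_0X\|_4=\|X\|_4+o(d^{3/4}).$$
For a fixed $\Pi_0$ with bounded multiplicities, direct expansion gives
$$\mathbb E\|\Pi_0X\|_4^4=s^4\Big(d_1^2\sum_im_i^2+d_1\big(\sum_im_i\big)^2\Big)+O(d^2).$$

There are at most $(2n+1)^n$ such matrices, including $I$. Fact 5 with $u=d^{0.6}$ therefore applies to all of them at once. Comparing $\Pi_0$ with $I$ yields $\sum_im_i^2=n+o(n)$.

Thus $\sum_im_i(m_i-1)=o(n)$, and $\Pi_0$ agrees with a signed permutation outside $o(n)$ rows. Those rows and the last $d-d_1$ columns contribute $o(1)$ to the error. By (11), $\operatorname{err}(A',A)=o(1)$. ∎

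### 5.4 Proof of Theorem 2

Fix the estimator's randomness. There are at most $C^{d^2}$ choices of $h$ and of a signed permutation. So it suffices to prove the following, uniformly in $G_0$. If each value of $[G]$ is assigned a list of at most $C^{d^2}$ matrices, then, for a small fixed $\epsilon$, the probability that $A$ is within Frobenius distance $\epsilon L\sqrt{nd}$ of its list tends to zero.

**Step I:** We reduce to the cases in Lemma 1.

If $\nu>1$, replace $\sigma$ by $\sigma/\lceil L^2/P\rceil$. This refines the rounding, ensures that $P\ge L^2$, and preserves $\nu>\nu^*(\theta)$.

If $\nu=1$, choose $\delta>0$ with $1-\delta>\nu^*(\theta)$, and condition on the last $\lfloor\delta d\rfloor$ rows. They only change $G_0$, so this case follows from the case $\nu<1$.

**Step II:** We count the classes.

For $A\in\mathcal G_d$, write $G=R^TR$ with $R$ upper trapezoidal of size $\min(n,d)\times d$. The matrix $R$ has at most $D+d$ free entries, and $\|R\|\le C_0L\sqrt d$. These matrices have a Frobenius net of mesh $Ld/P$ and size $(CP)^{D+d}$.

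Hence the Gram matrices are covered by that many Frobenius balls of radius $C\sigma d$. Each ball meets at most $C^{d^2}$ rounding cubes. So there are at most $C^{d^2}P^D$ classes.

**Step III:** Let $\mathcal S\subseteq\mathcal G_d$ be the set of matrices that are close to their lists. Split $\mathcal S$ by class and by nearest list member. The Cauchy–Schwarz inequality and Lemma 1 give
$$|\mathcal S|^2\le C^{d^2}P^D\mathcal N(\epsilon)\le C^{d^2}\epsilon^{cd^2}L^{2nd}.$$
Thus $\Pr(A\in\mathcal S)\le(C/L)^{nd}|\mathcal S|\le e^{-d^2}$ for small $\epsilon$. Finally, $\Pr(A\notin\mathcal G_d)\to0$. ∎

## 6 Summary

In the random model considered, an approximate Gram matrix reveals the data as soon as it carries more bits than the data do. This determines how precise the messages of iterative pre-conditioning can be before reconstruction becomes possible. In exact arithmetic, no convergent protocol has a better threshold.

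Theorem 1 gives vanishing relative error, rather than exact recovery, and its decoder is inefficient. Theorem 2 excludes accurate reconstruction, but not weaker attacks such as membership inference. We have not treated correlated features or the exact threshold at a fixed word length.

## References

1. K. Chakrabarti, N. Gupta, N. Chopra. Iterative pre-conditioning for expediting the gradient-descent method: the distributed linear least-squares problem. arXiv:2008.02856, 2020.
2. I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
3. S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.
4. R. Wang, Y. Li, X. Wang, H. Tang, X. Zhou. Learning your identity and disease from research papers. *CCS*, 2009.
5. K. Hanada, T. Shimokawa, K. Maruo. Differentially private one-shot federated inference for linear mixed models via lossless likelihood reconstruction. arXiv:2604.00410, 2026.
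6. X. Zhou et al. To release or not to release: evaluating information leaks in aggregate human-genome data. *ESORICS*, 2011.
7. M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
8. H. Nguyen, M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.*, 2022; arXiv:1806.00596.
9. J. Barbier, F. Camilli, J. Ko, K. Okajima. Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Phys. Rev. X*, 2025.
10. O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.*, 2024.
11. B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
12. O. Regev, N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 2017.
13. W. Schmidt. Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height. *Duke Math. J.*, 1968.
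14. J. Franke, Yu. Manin, Y. Tschinkel. Rational points of bounded height on Fano varieties. *Invent. Math.*, 1989.
15. L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. AMS, 1963.
16. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
17. A. Rao, A. Yehudayoff. Anticoncentration and the exact gap-Hamming problem. *SIAM J. Discrete Math.*, 2022.
18. A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. *FOCS*, 1996.
19. M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.
20. H. Kesten. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Math. Scand.*, 1969.
21. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## Appendix A: Other Proofs

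### A.1 Moments of a Random Self-Dual Lattice

Let $\Theta$ be a symmetric or skew-symmetric $g\times g$ matrix. Let its free entries be independent, with density $\gamma e^{-\pi\gamma^2z^2}$, where $\gamma\ge1$. For $t>1$, put
$$\Lambda_\Theta=\{(u/t,\ t(\Theta u+y)):u,y\in\mathbb Z^g\}.$$

**Lemma 3.** *Let $x\ge g$.*

1. *If $\Theta$ is symmetric and $t^{x-g}\le(\sqrt g/\gamma)^{g/2}$, then $\mathbb E\rho_1(\Lambda_\Theta)^x\le C^{gx}t^{4g}$.*
2. *If $\Theta$ is skew-symmetric, $\gamma\ge\sqrt g$ and $s\le1$, then*
$$\mathbb E\rho_s(\Lambda_\Theta)^x\le C^{gx}t^{4g}\max\big\{1,\ s^xt^{x-g}(\gamma/\sqrt g)^g\big\}^g.$$

*Proof.* Upper signs refer to the symmetric case. For $W\subseteq\mathbb Z^{2g}$, let $\delta(W)$ be the determinant of its image in $\Lambda_\Theta$.

**Step I:** We reduce to isotropic sublattices.

The map $\mathbb Z^{2g}\to\Lambda_\Theta$ preserves the unimodular form $\omega=u\cdot y'\mp u'\cdot y$. Hence $\Lambda_\Theta$ has determinant $1$, and its dual is its image under the orthogonal matrix of $\omega$. By Fact 1, the $\omega$-complement of a primitive $W$ satisfies $\delta(W^\omega)=\delta(W)$.

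The sublattice $W_0=W\cap W^\omega$ is isotropic, and $W+W^\omega$ has finite index in $W_0^\omega$. Thus
$$\delta(W_0)^2\le\delta(W_0)\delta(W+W^\omega)\le\delta(W)^2.$$
For $s\le1$, the maximum in Fact 2 is therefore attained by a primitive isotropic $W$. Comparison with $\{0\}$ shows that $\delta(W)\le1$.

**Step II:** We parametrize the primitive isotropic $W$.

Let $Y=\{y:(0,y)\in W\}$ have rank $j$. Let $R\subseteq\mathbb Z^g$ be the primitive lattice spanning the $u$-coordinates of $W$, with rank $r$. Isotropy gives $R\subseteq Z:=\mathbb Z^g\cap Y^\perp$. Put $a=g-r-j$.

Let $\mathcal X$ be the space of real bilinear forms on $R\times Z$ that have the symmetry of $\Theta$ on $R\times R$. Its dimension is
$$f=ra+r(r\pm1)/2.$$
In orthonormal bases, an element $X$ consists of a symmetric or skew $r\times r$ block and $a$ further rows. We use Lebesgue measure on its free entries.

Let $\mathcal X_{\mathbb Z}$ be the lattice of integer-valued forms. Extend a basis of $R$ to a basis of $Z$. The change to these coordinates is block triangular, with Jacobian $(\det R)^{r\pm1}\cdot(\det R)^a(\det Z/\det R)^r$. As $\det Z=\det Y$,
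$$1/\det\mathcal X_{\mathbb Z}\le(\det R)^{a+1}(\det Y)^r.$$

Given $R$ and $Y$, the lattice $W$ is determined by the rational form $\Phi\in\mathcal X$ with $\Phi(u,z)=y\cdot z$ for $(u,y)\in W$. The $u$-coordinates of $W$ form the lattice $R_0=\{u\in R:\Phi(u,Z)\subseteq\mathbb Z\}$. Let $q(\Phi)$ be its index in $R$.

Let $X$ be $\Phi$ plus the restriction of $(u,z)\mapsto z\cdot\Theta u$. Projecting away the image of $Y$ gives
$$\delta(W)=t^{j-r}\det Y\,\det R\ q(\Phi)\,\det(I+t^4X^TX)^{1/2}\ge t^{j-r}.\tag{12}$$

Restriction maps the space of matrices $\Theta$ onto $\mathcal X$, and maps integer matrices into $\mathcal X_{\mathbb Z}$. So the characters of $\mathcal X/\mathcal X_{\mathbb Z}$ pull back injectively to an integer lattice of rank $f$. The Fourier coefficients of the law of the restricted form sum to the $\rho_\gamma$-mass of that lattice. Projecting it injectively onto $f$ coordinates bounds this mass by $(2\gamma)^f$. Hence the restricted form has density at most $(2\gamma)^f$ relative to the uniform law on $\mathcal X/\mathcal X_{\mathbb Z}$.

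Put $w=g+a+3$, and sum over all $W$ with given $(r,j)$. Summing over translates of $\Phi$ by $\mathcal X_{\mathbb Z}$ turns the integral over the torus into an integral over $\mathcal X$. Thus
$$\mathbb E\sum_W\delta(W)^{-w}\le t^{(r-j)w-2f}(2\gamma)^f\,\mathcal I\sum_{R,Y}\frac{\sum_{\Phi\bmod\mathcal X_{\mathbb Z}}q(\Phi)^{-w}}{(\det R)^{g+2}(\det Y)^{w-r}},\tag{13}$$
where $\mathcal I=\int_{\mathcal X}\det(I+X^TX)^{-w/2}dX$.

**Step III:** We bound the three factors.

*The sum over $\Phi$.* Write $\Gamma=R/R_0\cong\bigoplus_i\mathbb Z/q_i$, with $q_{i+1}\mid q_i$. A class $\Phi$ consists of $a$ characters of $\Gamma$ and a symmetric or skew form on $\Gamma$ with values in $\mathbb Q/\mathbb Z$. So at most $|\Gamma|^a\prod_iq_i^i$ classes have a given $R_0$.

At most $|\Gamma|^r/|\operatorname{Aut}\Gamma|$ sublattices $R_0$ have quotient $\Gamma$. Unipotent triangular automorphisms give $|\operatorname{Aut}\Gamma|\ge\prod_iq_i^{i-1}$. The sum is therefore at most
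$$\sum_\Gamma|\Gamma|^{r+a+1-w}\le\sum_\Gamma|\Gamma|^{-2}=\prod_{i\ge1}\zeta(2i)<\infty.$$

*The sum over $R$ and $Y$.* We claim that $\sum(\det Y)^{-(k+1)}\le C^{g^2}$, where $Y$ runs over the primitive sublattices in any $k$-dimensional rational subspace. An injective coordinate projection does not increase determinants, so we may assume that the subspace is $\mathbb R^k$.

For $Y$ of rank $j$, choose a largest $j\times j$ minor of a basis. Over these coordinates, the span of $Y$ is the graph of a rational matrix $\Psi$ with entries in $[-1,1]$. The index $q$ of $\{u\in\mathbb Z^j:\Psi u\text{ is integral}\}$ is at most $\det Y$.

Given this sublattice of $\mathbb Z^j$, there are at most $3^{g^2}q^{k-j}$ choices of $\Psi$. The sum of $q^{-(j+1)}$ over all finite-index sublattices is $\zeta(2)\cdots\zeta(j+1)<3$. This proves the claim. Apply it first to $Y\subseteq R^\perp$, and then to $R$.

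*The integral.* For $k\le g$ and $z\ge(k+1)/2$, the beta integral and Stirling's formula give
$$\int_{\mathbb R^k}(1+\|v\|^2)^{-z}dv\le C^gg^{-k/2}.\tag{14}$$
Integrate the $a$ unconstrained rows one at a time, using $\det(H+vv^T)=(1+v^TH^{-1}v)\det H$. Each integration lowers $w$ by one and contributes at most $C^gg^{-r/2}$. What remains is at most
$$J_r=\int\det(I+U^TU)^{-(r+2)/2}dU,$$
taken over symmetric or skew $r\times r$ matrices $U$.

Here $\det(I+U^TU)^{1/2}$ equals $|\det(I+iU)|$ or $\det(I+U)$, respectively. Let $U_1$ be the leading $(r-1)\times(r-1)$ block, and $v$ the column beside it. The Schur complement has real part $\varrho=1+v^T(I+U_1^TU_1)^{-1}v$.

In the symmetric case, integrating its modulus to the power $-(r+2)$ over $U_{rr}$ gives at most $\pi\varrho^{-(r+1)}$. In the skew case the complement equals $\varrho$, so the same bound holds without integration. Integrating over $v$ by (14) gives $J_r\le C^gg^{-(r-1)/2}J_{r-1}$. Therefore $\mathcal I\le C^{g^2}g^{-f/2}$.

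**Step IV:** Since $(r-j)(g+a)\le r^2+2ra$, we have $(r-j)w-2f\le4g$. Thus (13) is at most $C^{g^2}t^{4g}(\gamma/\sqrt g)^f$.

By (12), the maximizer in Step I has $r\ge j$ and satisfies $\delta(W)^{-x}\le t^{(r-j)(x-g)}\delta(W)^{-w}$. Consequently,
$$\mathbb E\rho_s(\Lambda_\Theta)^x\le C^{gx}t^{4g}\max_{r\ge j}\ s^{(r+j)x}\,t^{(r-j)(x-g)}(\gamma/\sqrt g)^f.$$
In the symmetric case $f\ge(r-j)g/2$, which proves part 1. In the skew case $f\le rg$, which proves part 2. ∎

### A.2 Proof of Lemma 1

For a counted pair, put $U=A-A'$, $V=A+A'$ and $\Delta=U^TV+V^TU$. Then $\Delta$ is twice the difference of the Gram matrices, so $\|\Delta\|_\infty\le2\sigma$. For large $d$, we have $\epsilon L\ge1$ and $\epsilon P\ge1$, and one of the following cases applies.

**Case I: $P\ge L^2$.** Let $\Theta$ be symmetric, with $g=d$, $t=L$ and $\gamma=\sigma$. Let $u_l,v_l$ be the rows of $U,V$. The Gaussian average $\mathbb E\exp(2\pi i\sum_lv_l\cdot\Theta u_l)$ is positive for all $U,V$. For a counted pair, both this average and $\rho_{\epsilon L}(U)\rho_L(V)$ are at least $C^{-d^2}$.

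Sum their product over all integer $U,V$, and apply Poisson summation to each $v_l$. This gives
$$\mathcal N(\epsilon)\le C^{d^2}L^{nd}\,\mathbb EF^n,\qquad F=\sum_{u,y\in\mathbb Z^d}\rho_{\epsilon L}(u)\rho_{1/L}(\Theta u+y).$$
Here $1\le F\le\min\{\rho_1(\Lambda_\Theta),(4\epsilon L)^d\}$.

Put $x=dp/(2b)\ge d$. By (3), $L^{x-d}=(\sqrt d/\sigma)^{d/2}$, so Lemma 3 gives $\mathbb EF^x\le C^{d^2}$.

Below the threshold, $n\le x$, and part 1 follows. Above it, $n-x\ge cd$ and $\mathbb EF^n\le C^{d^2}(\epsilon L)^{d(n-x)}$. Since $L^{dx}=P^{d^2/2}$, part 2 follows.

**Case II: $\nu<1$ and $\theta<2$.** The matrices $A,A'$ lie in one cell, so the pseudo-inverse of $V$ satisfies $VV^+=I$ and $\|V^+\|\le1/(c_0L\sqrt d)$. Let $\Omega$ be the skew-symmetric part of $UV^+$. Direct multiplication gives
$$U-\Omega V=(V^+)^T\Delta\,(I-\tfrac12V^+V).$$
Hence $\|U-\Omega V\|_F\le CLd/P$. Also $\|\Omega\|_F\le C\epsilon\sqrt n$.

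Let $\Theta$ be skew-symmetric, with $g=n$, $t=\sqrt P$ and $\gamma=\sqrt n/\epsilon$. With probability at least $C^{-d^2}(\epsilon P)^{-n(n-1)/2}$, it is entrywise within $1/(P\sqrt n)$ of $\Omega$. On this event,
$$\rho_L(V)\rho_{L/P}(U-\Theta V)\ge C^{-d^2}.$$

The sum of the left side over all integer $U,V$ factors over the columns. It equals $\rho_{1/s}(\Lambda_\Theta)^d$, where $s=\sqrt P/L\le1$. Self-duality gives $\rho_{1/s}(\Lambda_\Theta)=s^{-2n}\rho_s(\Lambda_\Theta)$. So Lemma 3, with $x=d$, yields
$$\mathcal N(\epsilon)\le C^{d^2}\epsilon^{n(n-1)/2}L^{2nd}P^{-D}\max\big\{1,\ P^DL^{-nd}\epsilon^{-n^2}\big\}.$$

Below the threshold, $P^D\ge L^{nd}$, and $\epsilon=1$ gives part 1. Above it, $P^DL^{-nd}\le L^{-cd^2}$. As $L\to\infty$, the maximum is then eventually $1$, which gives part 2. ∎

### A.3 Proof of Lemma 2

Let $r=\operatorname{rk}E$, $H=N(\log N)^{1/4}$, $\tau=(\log N)^{1/3}$ and $S=e^{2\tau}$. Choose a prime $q\in[N^{1/4},2N^{1/4}]$, and put $\alpha=\lceil q/S\rceil/q\in[1/S,2/S]$.

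Sample $y\in E$ with probability proportional to $\rho_S(y)$, and put $\varphi(z)=\mathbb E\cos(2\pi z\cdot y)$. By Poisson summation, $\varphi(z)=\rho_{1/S}(E^*+\operatorname{pr}_Ez)/\rho_{1/S}(E^*)>0$. Fact 3 and induction on $k$ give $\varphi(kz)\ge\varphi(z)^{k^2}$.

**Step I:** Call $z\in\mathbb Z^N$ *ordinary* if $\varphi(\alpha z)\le e^{-N}$. For $1\le j<q$, some $k<q$ has $kj/q\equiv\alpha\pmod1$. So an ordinary $z$ satisfies $\varphi(jz/q)\le e^{-N/q^2}\le1/q$. Consequently,
$$\Pr(z\cdot y=0)\le\frac1q\sum_{j=0}^{q-1}\varphi(jz/q)\le\frac2q.$$

To bound the other vectors, apply Poisson summation in $z$, and enlarge the sum over $y\in E$ to $\mathbb Z^N$:
$$\sum_{z\in\mathbb Z^N}\rho_S(z)\varphi(\alpha z)\le\frac{S^N}{\rho_S(E)}\Big(\sum_{j,k\in\mathbb Z}\rho_S(j)\rho_{1/S}(\alpha j+k)\Big)^N.$$
The planar lattice $\{(j/S,S(\alpha j+k))\}$ has no nonzero vector shorter than $1/4$, so the inner sum is bounded. By Fact 1, the vectors that are not ordinary have total $\rho_S$-mass at most $C^NS^{N-r}e^H$.

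**Step II:** Take $J=\lceil5N\log(2S)/\log N\rceil$ independent samples $y_i$. Let $\Lambda'$ be the lattice of integer vectors orthogonal to all of them. The ordinary vectors contribute at most $(2S)^N(2/q)^J\le1$ to $\mathbb E\rho_S(\Lambda')$. Also
$$\Pr(\|y\|>S\sqrt N)\le e^{-\pi N/2}\rho_{\sqrt2S}(E)/\rho_S(E)\le2^{-N}.$$
Hence there are samples, all of norm at most $S\sqrt N$, for which
$$\log\rho_S(\Lambda')\le2\tau(N-r)+H+CN.\tag{15}$$
The number of $J$-tuples of integer vectors with these norms is at most $(CS)^{NJ}=\exp(O(N^2/(\log N)^{1/3}))$.

**Step III:** For each such tuple, fix a sublattice $W'\subseteq\Lambda'$ that maximizes
$$\psi(W')=\tau\operatorname{rk}W'-\log\det W'.$$
Let $\mathcal F_N$ consist of the projections $I-\operatorname{pr}_{W'}$.

For the tuple from Step II, $W=\mathbb Z^N\cap E^\perp$ lies in $\Lambda'$ and has $\psi(W)\ge\tau(N-r)-H$. By Fact 1, $\psi(W')+\tau\operatorname{rk}W'\le\log\rho_S(\Lambda')$. With (15), this gives
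$$\operatorname{rk}W'\le N-r+(2H+CN)/\tau.$$
Fact 1 and the maximality of $W'$ also give
$$\tau\operatorname{rk}(W\cap W')\ge\psi(W\cap W')\ge\psi(W)+\psi(W')-\psi(W+W')\ge\tau(N-r)-H.$$

As $H/\tau=o(N)$, the ranks of $W+W'$ and $W\cap W'$ differ by $o(N)$. This difference bounds the rank of $\operatorname{pr}_{W'}-\operatorname{pr}_W=\operatorname{pr}_E-(I-\operatorname{pr}_{W'})$. ∎

### A.4 Proof of Theorem 3

For an integer $Q$, put $M_1=2d^2Q^2$ and $M_2=dM_1+2QndL^2$. Choose the free entries of $G^2-M_2I$ and of $h^2$ independently and uniformly from $\{1,\dots,M_1\}$. These values are realized by repeating the labelled data points $(e_i+e_j;0)$, $(e_i;1)$ and $(e_i;0)$.

Condition on the data of agent 1. In this proof, put $G=G^1+G^2$, $h=h^1+h^2$, $H=[G\ h]$ and $\Gamma=\mathbb Z^d/H\mathbb Z^{d+1}$.

**Step I:** We show that $\Gamma$ has exponent at most $Q$ with high probability. Tracking the prime divisors of successive minors is an idea used in [8].

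Let $\Delta_0=1,\Delta_1,\dots,\Delta_d$ be the leading principal minors of $G$. They are positive, and each has at most $d\log_2(3M_2)$ prime factors. Let $\Delta_{d+1}$ be the determinant of $G$ with its last column replaced by $h$.

For $j<d$, the minor $\Delta_{j+1}$ is quadratic in $G_{j,j+1}$, with leading coefficient $-\Delta_{j-1}$. Likewise, $\Delta_{d+1}$ is affine in $h_d$, with coefficient $\Delta_{d-1}$. So a prime above $Q$ that divides $\Delta_j$ but not $\Delta_{j-1}$ divides $\Delta_{j+1}$ with conditional probability at most $4/Q$.

Except with probability $4d^2\log_2(3M_2)/Q$, no such prime divides two consecutive minors. As $|\Gamma|$ divides both $\Delta_d$ and $\Delta_{d+1}$, its prime factors are then at most $Q$.

If the exponent still exceeds $Q$, then $\Gamma$ maps onto $\mathbb Z/q$ for some $q\in(Q,Q^2]$. So there are at least $\phi(q)$ primitive vectors $v\in(\mathbb Z/q)^d$ with $v^TH\equiv0$, where $\phi$ is Euler's function.

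For a fixed primitive $v$, this has probability $q^{-d-1}$ when the free entries of $H$ are uniform modulo $q$. Their actual law exceeds the uniform one by a factor of at most $(1+q/M_1)^{2d^2}\le e$. The total probability is therefore at most
$$e\sum_{q>Q}\frac1{q\,\phi(q)}=O(Q^{-1/2}).$$
A polynomially large $Q$ makes the two failure probabilities sum to at most $\delta$.

**Step II:** The two data sets remain independent conditionally on the server's view. This is the standard rectangle property of protocols, and it passes to the infinite view by martingale convergence.

Let the server draw a new data set for agent 1 from its conditional law. Substituting this data set leaves the joint law of the data and the view unchanged. Hence the resulting matrix $H'=[G'\ h']$ almost surely has the same solution $x^*$, namely the limit of the estimates.

It follows that $H'-H=XH$, where $X=(G'-G)G^{-1}$. So $X$ maps $H\mathbb Z^{d+1}$ into $\mathbb Z^d$, and $qX$ is integral when $q$ is the exponent of $\Gamma$. On the other hand,
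$$\|X\|\le\frac{ndL^2}{M_2-dM_1}=\frac1{2Q}.$$
When $q\le Q$, this forces $X=0$. The Gram matrix of the server's sample is then $G^1$. ∎
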